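\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{When does reweighting leave a regression fit unchanged?\\ A converse theorem for the weighted likelihood diagnostic of censored and truncated losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a generalized linear model (GLM) is correct, its score-based weighted likelihood estimator (SWLE) has the same limit under every weight function. This paper proves the converse. For the log-normal, Gamma and inverse-Gaussian GLMs, one parameter value solves the population SWLE equations for a set of weight hyperparameters of positive measure only if the GLM gives the true conditional law of the observed data. Random truncation and left, right and interval censoring are allowed. The main assumptions are bounded covariates and truncation points, a true density of locally bounded variation, and that some contracts record on which side of each intermediate truncation point a loss falls. No moment or tail condition is placed on the true law. Consequently, a chi-squared comparison of the maximum likelihood estimator with one randomly weighted refit is consistent against any such misspecification, provided the former converges. For the log-normal model with complete data, we show that stability of the regression coefficients alone forces the whole model to be correct, and we bound the error of the model by its sensitivity to the weights, with constants free of the dimension. In that setting, the weights used so far, which ignore the covariates, miss some misspecifications on every unsaturated design.
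\end{abstract}

\section{Introduction}
An actuary who fits a generalized linear model (GLM) to insurance losses has to decide whether anything more elaborate is needed. The model may be wrong in its tail, its shape, its dispersion or its regression function, and the losses are seen only through deductibles and policy limits that vary between contracts. A natural check is to refit the model with the emphasis moved to other claims. If the estimates move, the model is wrong. What may be concluded if they do not?

\cite{fung} turned this check into a formal procedure. The score-based weighted likelihood estimator (SWLE) of that paper down-weights losses and corrects for the resulting bias. For complete data it optimizes the conditional likelihood score of \cite{diks}. It belongs to a literature on robust estimation from incomplete data that includes \cite{poudyal} and \cite{deleamont}. Its weights have as many hyperparameters as the GLM has parameters, and a Wald statistic compares the fits obtained from several of them. The theorems of \cite{fung} on this statistic all assume that the GLM is true. The claim that it detects any systematic misspecification rests on numerical examples.

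Tests that compare two estimators go back to \cite{hausman}, and reweighting was used for this purpose by \cite{white}. A fixed finite list of comparisons always overlooks some alternatives \citep{newey}. Reweighting the covariates, as in \cite{buja}, checks the regression functional but not the rest of the conditional distribution. \cite{bierens} and \cite{stinchcombe} showed that one generic member of an analytic family of instruments detects the failure of a conditional moment restriction, and we borrow their genericity argument. Consistent tests of a conditional distribution also exist by other routes, for example \cite{andrews}.

These results do not say what stability of the SWLE implies. Its weights do not involve the deductible or the limit, and its bias correction depends nonlinearly on the weight and on the truncation interval. The equations average over all policyholders and contracts, so errors of opposite signs could cancel for every weight. We show that they cannot. Our contributions are as follows.

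Firstly, we prove that the SWLE is insensitive to its hyperparameters if and only if the model is correct (Theorem \ref{thm:main}). The conditions, stated in Section \ref{sec:cond}, are boundedness of the contract features, local bounded variation of the true density, and a resolution condition on the truncation points. The theorem also covers varying dispersion, additive predictors and Gamma mixtures. The proof lets the weights concentrate on hyperplanes, inverts the resulting Radon transform, and applies a maximum principle to the P--P plot of the true law against the model. Under left truncation, a local version identifies misspecification confined to the losses above a given level, provided there is no censoring below it (Theorem \ref{thm:local}).

Secondly, we show that two fits suffice (Theorem \ref{thm:test}). Under the same conditions and standard regularity, the Wald test that compares the maximum likelihood estimator (MLE) with one randomly weighted SWLE has a chi-squared null limit. It is consistent whenever the MLE converges, and it has nontrivial power against bounded local alternatives at distance $n^{-1/2}$.

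Thirdly, for the log-normal model with complete data, we show that a small sensitivity implies a small error, and that it is enough to monitor the regression coefficients (Theorems \ref{thm:quant} and \ref{thm:beta}). We also show that the weights must depend on the covariates unless the design is saturated (Theorem \ref{thm:blind}). The weights in the numerical work of \cite{fung} do not.

Section \ref{sec:setup} fixes the notation. Section \ref{sec:main} states the converse theorem, Section \ref{sec:test} the test, and Section \ref{sec:normal} the results for the log-normal model. Section \ref{sec:conclude} gives closing remarks. All proofs are in the Appendix.

\section{The GLM and the SWLE} \label{sec:setup}

\subsection{Models and weight functions}
Let $Y\in\R$ be the logarithm of a loss, and let $x\in\R^P$ be the covariates, with $x_1=1$. Define
\begin{equation} \label{eq:d}
d(y,a)=\tfrac12(y-a)^2,\qquad e^{y-a}-1-(y-a),\qquad e^{-a}\{\cosh(y-a)-1\}
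\end{equation}
in the log-normal, Gamma and inverse-Gaussian cases respectively. By the \emph{GLM} we mean the model with parameter $\Psi=(\beta,\phi)$ in which the density $f(y;x,\Psi)$ of $Y$ is proportional to $\exp\{-d(y,x^T\beta)/\phi\}$, with an extra factor $e^{-y/2}$ in the inverse-Gaussian case. These are the linear model for the log loss and the two log-link GLMs for the loss. We write $F_x$ for the law with density $f$, and $s=\partial_\Psi\log f$ for the score.

The weight functions are
\begin{equation} \label{eq:W}
W(y,x)=\exp\{-\tau\, d(y,x^Tb)\},\qquad (b,\tau)\in\R^P\times(0,\infty).
\end{equation}
They are the weights in Equation (4.1) of \cite{fung}, with $\tau=1/\tilde\phi-c$ in the notation used there and a shifted intercept in the Gamma case. That equation leaves a proportionality factor free. We fix it so that the largest weight equals one for every policyholder.

\subsection{Censoring and truncation}
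A \emph{contract} $z$ consists of the covariates $x$, a truncation interval $\T$, and finitely many disjoint nondegenerate censoring intervals $\mathcal I_1,\ldots,\mathcal I_M\subseteq\T$. A loss is reported only if $Y\in\T$. If $Y\in\mathcal I_j$, only $j$ is recorded; otherwise $Y$ is recorded exactly. Let $\mathcal D$ denote the record, and let $\T^\circ$ be the interior of $\T$.

The pairs $(z_i,\mathcal D_i)$ are independent and identically distributed, and $z_i$ has an unknown law $H$. Given $x$, the untruncated loss has an unknown law $Q_x$ with density $q(y\mid x)$. As in \cite{fung}, it is independent of the other contract terms given $x$. Thus $Y\sim Q_x(\cdot\mid\T)$ given $z$. We call the model \emph{correct at $\Psi$} if, for almost every $z$, the law of $\mathcal D$ given $z$ is unchanged when $Q_x$ is replaced by $F_x$. This is all that the data can reveal.

The SWLE score in Equation (6.1) of \cite{fung} can be written as
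\begin{equation} \label{eq:score}
\cS_W(\Psi)=E_\Psi\big[W(Y,x)\{s(Y,x)-\bar s\}\,\big|\,z,\mathcal D\big],\qquad
\bar s=\frac{\int_\T Wsf\,dy}{\int_\T Wf\,dy}.
\end{equation}
The SWLE is a root of the sample mean of $\cS_W$. The choice $W\equiv1$ gives the likelihood score $\cS_1$. We denote the mean of $\cS_W(\Psi)$ under the true law by $m(\Psi;b,\tau)$.

\subsection{Conditions on the data} \label{sec:cond}
A contract \emph{resolves} a point $u$ if $u\in\T^\circ$ and $u$ is not interior to a censoring interval. Such a contract reports losses on both sides of $u$ and records the side. Let $\cE_x\subseteq[-\infty,\infty]$ be the union of the closed supports of the two endpoints of $\T$, given $x$.
\begin{itemize}
\item[(C1)] The covariates lie in a compact set $\mathcal X$. The finite endpoints of $\T$ and the number $M$ are bounded, and the length of $\T$ is bounded away from zero.
\item[(C2)] For almost every $x$, each point of $\cE_x$ other than the smallest and the largest is resolved with positive probability given $x$.
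\item[(C3)] On each compact interval, the supremum and the total variation of $q(\cdot\mid x)$ are bounded uniformly in $x$. Also, $E[1/Q_x(\T)]<\infty$.
\end{itemize}
Condition (C2) is vacuous if there is no truncation, or if $\T$ is determined by $x$. In that case no loss needs to be observed exactly. It also holds for random deductibles and limits whenever the limits exceed the largest deductible. Condition (C3) allows jumps, gaps, several modes and arbitrarily heavy tails, and it asks for no smoothness in $x$. Its last requirement is automatic when the sample is obtained by truncating a portfolio with some contract law $H_0$, because then $H(dz)\propto Q_x(\T)H_0(dz)$.

\section{Insensitivity to the weights characterizes the model} \label{sec:main}

\subsection{The converse theorem}
\begin{theorem} \label{thm:main}
Assume (C1)--(C3). Let $f$ be one of the three GLMs, or any parametric model satisfying the conditions in Section \ref{app:reg} of the Appendix. For each $\Psi$, the following are equivalent:
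\begin{enumerate}
\item The model is correct at $\Psi$.
\item $m(\Psi;b,\tau)=0$ for all $(b,\tau)$.
\item $m(\Psi;b,\tau)=0$ on a set of $(b,\tau)$ of positive Lebesgue measure.
\end{enumerate}
For the three GLMs, it suffices in statement 3 that the intercept component of $m$ vanishes.
\end{theorem}

For the GLM, the implication $1\Rightarrow2$ is the unbiasedness proved by \cite{fung}. The new implication is $3\Rightarrow1$. It says that an arbitrarily small box of hyperparameters examines the whole conditional distribution, for almost every policyholder and contract.

\begin{remark}
Here is why different contracts cannot offset each other. Fix $x$, and let $U$ be the P--P plot of $Q_x$ against $F_x$. A contract sees the part of $U$ above its truncation interval, with chords drawn across its censoring intervals. Narrow weights measure the curvature of this modified plot, averaged over contracts. Where $U$ is furthest from a straight line, the curvatures have a common sign. Lemma \ref{lem:max} makes this precise.
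\end{remark}

\subsection{Outliers versus systematic misspecification}
By Theorem \ref{thm:main}, even contamination confined to the largest losses violates the population equations for almost every weight. Exact agreement between robust fits is therefore not the mark of such contamination. The next result shows that the rate of decay under narrow weights is.

\begin{theorem} \label{thm:local}
Let $f$ be as in Theorem \ref{thm:main}, and assume (C1) and (C3). Suppose that $\T=(T,\infty)$, with $T=-\infty$ allowed, and that no censoring interval meets $(-\infty,u_0)$, where $u_0\in\R$. Let $T_x$ be the essential infimum of $T$ given $x$. For each $\Psi$, the following are equivalent:
\begin{enumerate}
\item For almost every $x$, there is a constant $c(x)$ with $q(y\mid x)=c(x)f(y;x,\Psi)$ for almost all $y\in(T_x,u_0)$.
\item As $\tau\to\infty$, $\tau^{3/2}m(\Psi;b,\tau)\to0$ locally uniformly on $\{b:\max_{x\in\mathcal X}x^Tb<u_0\}$.
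\end{enumerate}
When they hold, the convergence is exponentially fast in $\tau$.
\end{theorem}

\section{Model diagnostic with one random weight} \label{sec:test}
In this section $f$ is one of the three GLMs. Define
\[
I=E_\Psi[\cS_1\cS_1^T],\qquad J=E_\Psi[\cS_W\cS_1^T],\qquad
\Sigma=\operatorname{Var}_\Psi(J^{-1}\cS_W-I^{-1}\cS_1).
\]
Let $\hat\Sigma$ be $\Sigma$ evaluated at the MLE, with $H$ replaced by the empirical law of the contracts. The procedure has three steps.
\begin{enumerate}
\item Draw $(b,\tau)$ from any density on $\R^P\times(0,\infty)$, independently of the data.
\item Compute the MLE $\hat\Psi_1$ and the SWLE $\hat\Psi_W$.
\item Compare $Z_n=n(\hat\Psi_W-\hat\Psi_1)^T\hat\Sigma^{-1}(\hat\Psi_W-\hat\Psi_1)$ with $\chi^2_{P+1}$. Put $Z_n=\infty$ if the SWLE equations have no root.
\end{enumerate}
This is the individual Wald statistic of \cite{fung}. Only the choice of weight is different.

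\begin{theorem} \label{thm:test}
Assume (C1) and (C2). Suppose that $E[xx^T1_A]$ is nonsingular, where $A$ is the event that the contract records some interval of losses exactly. In parts 1 and 3, assume also the regularity conditions in Appendix A.4 of \cite{fung}, and use consistent roots. Fix one of the following data-generating models. Its conclusion holds for almost every $(b,\tau)$.
\begin{enumerate}
\item If the GLM is correct, then $Z_n\overset{d}{\to}\chi^2_{P+1}$.
\item Suppose that $q$ satisfies (C3), that the GLM is correct at no parameter value, and that $\hat\Psi_1$ converges in probability to a point of $\R^P\times(0,\infty)$. Then there is $c>0$ such that $\Pr(Z_n\ge cn)\to1$, whichever root $\hat\Psi_W$ is used.
\item Let $q_n=f(\cdot\,;x,\Psi)(1+k/\sqrt n)$, where $k(y,x)$ is bounded, $\int kf\,dy=0$, and $k$ has locally bounded variation in $y$, uniformly in $x$. Suppose that the score of this path for the observed data is not a linear combination of the components of $\cS_1$. Then $Z_n$ converges to a noncentral $\chi^2_{P+1}$ law with positive noncentrality.
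\end{enumerate}
\end{theorem}

\begin{remark}
The exceptional null set of weights depends on the alternative, and it must. With complete data, finitely many weights impose finitely many linear constraints on $q$, and some $q\ne f$ satisfies them all.
\end{remark}

\section{The log-normal model with complete data} \label{sec:normal}
Throughout this section, $d(y,a)=(y-a)^2/2$ and there is no censoring or truncation. We assume that $x$ is bounded, $E[xx^T]$ is nonsingular, $E[Y^2]<\infty$, and $Y$ is not almost surely a linear function of $x$. The true law need not have a density.

Let $\beta^*$ and $\phi^*$ be the coefficients and the residual variance of the population least squares fit with weights $W$. By Section 4.2 of \cite{fung}, the population SWLE $(\beta_W,\phi_W)$ has natural parameters
\begin{equation} \label{eq:nat}
\lambda_W=\frac1{\phi_W}=\frac1{\phi^*}-\tau,\qquad
\eta_W=\frac{\beta_W}{\phi_W}=\frac{\beta^*}{\phi^*}-\tau b.
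\end{equation}
We use the right-hand sides to define $(\lambda_W,\eta_W)$ even when $\lambda_W\le0$.

\subsection{Small sensitivity implies small error}
Fix a reference value $\Psi=(\beta,\phi)$, for example the limit of the MLE. Reweighting changes the scaled residual by
\[
D_W=\sqrt\phi\,\Big\{\frac{Y-x^T\beta}{\phi}-(\lambda_WY-x^T\eta_W)\Big\}.
\]
We define the \emph{sensitivity} as
\begin{equation} \label{eq:delta}
\delta=\sup_{b_2,\ldots,b_P,\,\tau}\ \sqrt{\frac{\tau}{2\pi}}\int_\R\big|E[WD_W]\big|\,db_1 .
\end{equation}
Since $\sqrt{\tau/2\pi}\int E[W]\,db_1=1$, the quantity being maximized is an average of $|E[WD_W]|/E[W]$ as the weight slides across the data.

\begin{theorem} \label{thm:quant}
Let $Y_0\mid x\sim N(x^T\beta,\phi)$, and let $d_{TV}$ denote the total variation distance.
\begin{enumerate}
\item For every $b\in\R^P$, $\ d_{TV}(Y-x^Tb,\,Y_0-x^Tb)\le\sqrt{\pi/8}\,\delta$.
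\item For every $c\in\R^P$, $\ E\big|E[Y-x^T\beta\mid x^Tc]\big|\le\sqrt\phi\,\delta$.
\item If $x$ takes finitely many values, then $E[d_{TV}(Q_x,F_x)]\le\sqrt{\pi/8}\,\delta$.
\item If $Q_x$ has a positive, locally absolutely continuous density $q$, then $\delta\le\sqrt\phi\,E|\partial_y\log(q/f)|$. Equality holds if $x$ takes finitely many values.
\end{enumerate}
\end{theorem}

None of the constants depends on $P$ or on the design. For instance, part 1 shows that the model gives the portfolio probability of exceeding any log-linear threshold to within $0.63\,\delta$.

\subsection{The regression coefficients suffice}
In ratemaking, one may be tempted to accept a drifting dispersion estimate as long as the regression coefficients are stable. At the population level, this situation cannot occur.

\begin{theorem} \label{thm:beta}
Suppose that $\lambda_W>0$ and $\beta_W=\beta$ for all $(b,\tau)$ in a nonempty open set. Then $Y\mid x\sim N(x^T\beta,\phi)$ for some constant $\phi>0$.
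\end{theorem}

\subsection{Weights that ignore the covariates}
Call a weight \emph{covariate-free} if $b_2=\cdots=b_P=0$. Call the design \emph{saturated} if $x$ takes exactly $P$ values.

\begin{theorem} \label{thm:blind}
\begin{enumerate}
\item Suppose that the design is saturated and (C3) holds. If $m(\Psi;b,\tau)=0$ for all covariate-free weights, then the model is correct at $\Psi$.
\item Suppose that the design is not saturated, so that there are bounded functions $p(x)$, not almost surely zero, with $E[xp(x)]=0$. For every such $p$, every $\Psi$ and every sufficiently small $\epsilon$, there is a positive density $q$, smooth in $y$ and satisfying (C3), for which
\[
E[Y\mid x]=x^T\beta+\epsilon p(x),
\]
and yet the MLE and all covariate-free SWLEs are $\sqrt n$-consistent for $\Psi$.
\end{enumerate}
\end{theorem}

Thus an omitted term of any bounded shape can be hidden from all covariate-free weights. The hidden error can also be large, in each of the three GLMs.

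\begin{example}
Let $x=(1,x_2,x_3,x_4)^T$, where $x_2,x_3,x_4$ are independent uniform signs. Take any of the three GLMs with zero slopes, and let $y_0$ be the median of its density $f$. Put
\[
q(y\mid x)=2f(y)\,1\{x_2x_3x_4(y-y_0)>0\}.
\]
Then $d_{TV}(Q_x,F_x)=1/2$ for every policyholder. However, a function of $Y$ times a polynomial of degree at most two in $x$ has the same mean under $q$ as under $f$. For weights depending on $y$ alone, the means, mean derivatives and covariances of the scores are all of this form. The Wald statistics based on such weights, computed from consistent roots, therefore keep their null limits. Their asymptotic power equals their level, whereas the test of Section \ref{sec:test} has power tending to one.
\end{example}

\section{Concluding remarks} \label{sec:conclude}
Under (C1)--(C3), insensitivity of the SWLE to the weights \eqref{eq:W} is equivalent to correctness of the model. To use this equivalence, the centre of the weight should vary with the covariates and should be drawn at random. The weight need not involve deductibles or limits, and their distribution need not be modelled.

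Several questions remain. We do not know whether (C2) can be removed. Theorem \ref{thm:test} is pointwise in the alternative and does not say which distribution of $(b,\tau)$ is most powerful in finite samples. Finally, Theorems \ref{thm:quant} and \ref{thm:beta} are proved only for the log-normal model with complete data.

\begin{appendices}

\section{Regularity conditions on the model} \label{app:reg}
Fix one of the functions $d$ in \eqref{eq:d}. Put $\kappa(a)=\partial_y^2d(y,a)|_{y=a}$, which equals $1$, $1$ or $e^{-a}$. Primes denote derivatives in $y$. For a general parametric model, the SWLE score is defined by \eqref{eq:score}. We require the following at each $\Psi$.
\begin{itemize}
\item[(M1)] The density $f$ is positive. The functions $f,f',s,s',s''$ are continuous on $\R\times\mathcal X$, and $|s|\le C\{1+d(y,0)\}$.
\item[(M2)] Some subvector $s_0$ of $s$ satisfies $s_0'\ne0$ everywhere.
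\item[(M3)] Either the function $g=\kappa(y)^{-3/2}s_0'f$ satisfies $|g|+|g'|\le C(1+|y|)f$ for $y\le0$, or the lower endpoint of $\T$ is almost surely finite.
\end{itemize}

The three GLMs satisfy these conditions with $s_0$ the intercept score. Indeed, with $a=x^T\beta$, the derivative $s_0'$ equals $1/\phi$, $e^{y-a}/\phi$ or $e^{y-2a}/\phi$. As $y\to-\infty$, the ratio $(|g|+|g'|)/f$ is of order $|y|$, $e^y$ or $e^{3y/2}$ respectively. The same calculation applies when $a$ and $\log\phi$ are other parametric functions of $x$, provided that $a$ has a free intercept and that these functions and their parameter gradients are continuous in $x$.

For a finite mixture of GLMs from one family, let $\pi_j(y)$ be the posterior probability of component $j$, and let $s_j$ be the intercept score of that component. Let $s_0$ consist of the scores for the mixing logits and the component intercepts. These are $\pi_j$ minus a constant, and $\pi_js_j$. At a point where all $\pi_j'$ vanish, $(\pi_js_j)'=\pi_js_j'\ne0$, so (M2) holds. Condition (M1) is inherited from the components. For Gamma mixtures, $s_0'$, $s_0''$ and $f'/f$ are bounded on $y\le0$, so (M3) holds. For the other two families, it holds when all deductibles are positive.

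\section{Proofs}

\subsection{A linear form of the problem}
Fix $\Psi$. The letters $c,C$ denote positive constants that do not depend on the contract. Call a measurable function $h(y,x)$ \emph{admissible} if $\sup_x\int|h|f\,dy<\infty$ and if, on each compact interval, its supremum norm and total variation in $y$ are bounded uniformly in $x$. Define $h_z$ on $\T$ by replacing $h$ on each censoring interval by its $F_x$-average over that interval. Then
\begin{equation} \label{eq:hz}
\int_\T|h_z|f\,dy\le C,\qquad \sup_{K\cap\T}|h_z|+|dh_z|(K\cap\T^\circ)\le C_K
\end{equation}
for each compact interval $K$. The first bound is Jensen's inequality. For the second, consider a censoring interval that meets $K$. Either it lies in $K+[-1,1]$, or it contains a subinterval of $K+[-1,1]$ of length one and so has $F_x$-mass at least $c$. In both cases the average of $h$ is bounded. Apply this to a slightly larger interval than $K$, and note that censoring creates a bounded number of jumps.

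Let $\mu$ be a finite measure equivalent to $H$. Put $w_a(y)=e^{-\tau d(y,a)}f(y)1_\T(y)$, and let $\bar s_a=\int w_as\,dy/\int w_a\,dy$. Define
\begin{equation} \label{eq:mh}
m_z(a,\tau)=\int w_a(s-\bar s_a)h_z\,dy,\qquad m_h(b,\tau)=\int m_z(x^Tb,\tau)\,\mu(dz).
\end{equation}

\begin{proposition} \label{prop}
Assume (C1), (C2) and (M1)--(M3), and let $h$ be admissible. Suppose that the components of $m_h$ corresponding to $s_0$ vanish on a set of positive measure. Then, for almost every $z$, the function $h_z$ is almost everywhere constant on $\T$.
\end{proposition}

The proof consists of four lemmas.

\begin{lemma} \label{lem:analytic}
The function $m_h$ is real analytic on $\R^P\times(0,\infty)$.
\end{lemma}

\begin{proof}
In each case, $d(y,a)=c_0(a)+c_1(a)T_1(y)+c_2(a)T_2(y)$ with entire functions $c_j$. Here $(T_1,T_2)$ is $(y,y^2)$, $(e^y,y)$ or $(e^y,e^{-y})$. For $a$ in a compact set,
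\[
|T_1|+|T_2|+|s|\le C\{1+d(y,a)\}.
\]
Fix a real point $(b_0,\tau_0)$, with weight $W_0=e^{-\tau_0d_0}$. For complex $(b,\tau)$ within a small distance $\epsilon$ of it,
\[
|\tau d(y,x^Tb)-\tau_0d_0|\le C\epsilon(1+d_0).
\]
Hence $|W|(1+|s|)\le C$ and $|W-W_0|\le C\epsilon$, uniformly in $(y,x)$. By (C1), every $\T$ contains an interval of fixed length inside a fixed compact set. So $\int_\T W_0f\ge c$, and $|\int_\T Wf|\ge c/2$ for small $\epsilon$. Thus $W(s-\bar s)$ is holomorphic and bounded on a complex neighbourhood that does not depend on $(y,z)$. Its integral against the finite measure $1_\T h_zf\,dy\,\mu(dz)$ is holomorphic there too.
\end{proof}

\subsection{Narrow weights}
\begin{lemma} \label{lem:narrow}
Let $K_0$ be a compact interval, and let $\chi$ be continuous and supported in $K_0$, with $|\chi|\le1$. As $\tau\to\infty$,
\begin{equation} \label{eq:narrow}
\tau^{3/2}\int\chi(a)m_z(a,\tau)\,da\longrightarrow\sqrt{2\pi}\int_{\T^\circ}\chi\,\kappa^{-3/2}s'f\,dh_z .
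\end{equation}
The left side is bounded uniformly in $z$, $\chi$ and $\tau\ge2$.
\end{lemma}

\begin{proof}
Let $K=K_0+[-1,1]$ and $a\in K_0$. For $y\in K$,
\[
c(y-a)^2\le d(y,a)\le C(y-a)^2 .
\]
For $y\notin K$, we have $d(y,a)\ge c$, and so $e^{-\tau d}(1+|s|)\le Ce^{-c\tau}$.

The $w_a$-average of $d(\cdot,a)$ is nonincreasing in $\tau$, since its derivative is minus a variance. It is bounded at $\tau=1$ by (C1). Therefore
\begin{equation} \label{eq:sbar}
|\bar s_a|\le C\qquad(a\in K_0,\ \tau\ge1).
\end{equation}
By \eqref{eq:hz}, replacing $h_z$ by $\tilde h=h_z1_K$ changes $m_z$ by $O(e^{-c\tau})$.

Put $N_a(u)=\int_u^\infty w_a(s-\bar s_a)\,dy$. This function vanishes at both ends of $\T$, so integration by parts gives
\begin{equation} \label{eq:parts}
\int w_a(s-\bar s_a)\tilde h\,dy=\int_{\T^\circ}N_a(u)\,d\tilde h(u).
\end{equation}
The measure $d\tilde h$ is carried by $K$ and has uniformly bounded total variation.

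\emph{A bound on $N_a$.} Let $u\in K\cap\T^\circ$. Suppose that $u\le a$; the other case is symmetric. Let $L_-$ and $L_+$ be the integrals of $w_a$ to the left and right of $u$, and put $L=L_-+L_+$. Let $A_-$ and $A_+$ be the corresponding integrals of $\{s-s(u)\}w_a$. Then
\[
N_a(u)=\frac{L_-A_+-L_+A_-}{L}.
\]
For $y\le u$, we have $(y-a)^2\ge(y-u)^2+(a-u)^2$. After decreasing $c$ to absorb the contribution from outside $K$, this gives
\[
L_-\le C\tau^{-1/2}e^{-c\tau(a-u)^2},\qquad |A_-|\le C\tau^{-1}e^{-c\tau(a-u)^2}.
\]
Also,
\[
\frac{|A_+|}{L}\le C|a-u|+\frac1L\int_a^\infty|s-s(a)|\,w_a\,dy .
\]
The last integral is zero unless $a\in\T^\circ$. If $a\in\T^\circ$, it is at most $C/\tau$, while $L\ge c\tau^{-1/2}$ because the length of $\T$ is bounded below. Hence
\begin{equation} \label{eq:dom}
\tau|N_a(u)|\le C(1+\sqrt\tau\,|a-u|)\,e^{-c\tau(a-u)^2}.
\end{equation}

\emph{The limit of $N_a$.} Fix $u\in\T^\circ$ and $t\in\R$. Put $a=u+t/\sqrt\tau$ and substitute $y=a+v/\sqrt\tau$. With $f$, $s'$ and $\kappa$ evaluated at $u$, dominated convergence gives
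\[
\sqrt\tau L\to f\sqrt{2\pi/\kappa},\qquad
\tau\int w_a\{s-s(a)\}\,dy\to fs'\int_\R ve^{-\kappa v^2/2}\,dv=0 .
\]
Thus $\sqrt\tau\{\bar s_a-s(a)\}\to0$, and
\[
\tau N_a(u)\to fs'\int_{-t}^\infty ve^{-\kappa v^2/2}\,dv=\frac{fs'}{\kappa}\,e^{-\kappa t^2/2}.
\]
By \eqref{eq:dom}, the quantity $\tau^{3/2}\int\chi(a)N_a(u)\,da$ is uniformly bounded and tends to $\sqrt{2\pi}\,\chi(u)\kappa^{-3/2}s'f$. Integrate it against $d\tilde h$, using \eqref{eq:parts}. The measures $d\tilde h$ and $dh_z$ agree on the support of $\chi$, so \eqref{eq:narrow} follows.
\end{proof}

\subsection{Separating the policyholders}
Let $\mu_x$ be the conditional law of $z$ given $x$ under $\mu$, and let $\bar\mu$ be the marginal of $x$. By \eqref{eq:hz},
\begin{equation} \label{eq:Omega}
\Omega_x(du)=\int 1\{u\in\T^\circ\}\,dh_z(u)\,\mu_x(dz)
\end{equation}
is a locally finite signed measure, with bounds uniform in $x$. The next proof inverts a Radon transform by the moment argument of \cite{strichartz}.

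\begin{lemma} \label{lem:radon}
Let $u_0\in(-\infty,\infty]$. Suppose that the $s_0$-components of $\tau^{3/2}m_h(b,\tau)$ tend to zero as $\tau\to\infty$, locally uniformly on $\{b:\max_{\mathcal X}x^Tb<u_0\}$. Then $\Omega_x=0$ on $(-\infty,u_0)$ for almost every $x$.
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(-\infty,u_0)$, let $e_1$ be the first coordinate vector, and let $b$ be close to zero. Integrate $\tau^{3/2}m_h(b+ae_1,\tau)$ against $\psi(a)\,da$. Lemma \ref{lem:narrow} and dominated convergence give
\[
\iint\psi(u-x^Tb)\,g(u,x)\,\Omega_x(du)\,\bar\mu(dx)=0,
\]
with $g$ as in (M3). For a multi-index $\gamma$, put
\[
M_\gamma(du)=\int x^\gamma g(u,x)\,\Omega_x(du)\,\bar\mu(dx).
\]
Applying $\partial_b^\gamma$ at $b=0$ yields $\int\psi^{(|\gamma|)}\,dM_\gamma=0$. So a distributional derivative of $M_\gamma$ vanishes on $(-\infty,u_0)$, and $M_\gamma$ has a polynomial density there.

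We show that this polynomial is zero. If all lower truncation points are finite, they are bounded below by (C1). Then $M_\gamma$ vanishes on a half-line, and we are done.

Otherwise, take $\psi$ supported in $[-1,1]$ with integral one. For large integers $j$, the number $R(j)=\int\psi(u+j)\,M_\gamma(du)$ is a polynomial in $j$, which is zero only if the density of $M_\gamma$ is zero. For such $j$, the interval $B_j=[-j-1,-j+1]$ lies below every finite truncation point. Integration by parts therefore produces no boundary terms, and (M3) gives
\[
|R(j)|\le Cj\int\!\!\int_{\T\cap B_j}|h_z|f\,du\,\mu(dz).
\]
By \eqref{eq:hz}, $\sum_j|R(j)|/j<\infty$. This forces $R=0$.

Thus $M_\gamma=0$ on $(-\infty,u_0)$ for every $\gamma$. Polynomials are dense in $C(\mathcal X)$, so the measure $g(u,x)\Omega_x(du)\bar\mu(dx)$ vanishes on $\{u<u_0\}$. By (M2), $g$ is nowhere zero, and it may be cancelled. Testing against a countable determining family of functions of $u$ completes the proof.
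\end{proof}

\subsection{A maximum principle}
The next proof adapts two standard devices from elliptic equations: perturbation by a strictly convex function, and Stampacchia's truncation of the solution.

\begin{lemma} \label{lem:max}
Fix an $x$ at which the requirement in (C2) holds. If $\Omega_x=0$ on $\R$, there is a constant $c(x)$ such that $h_z=c(x)$ almost everywhere on $\T$, for $\mu_x$-almost every $z$.
\end{lemma}

\begin{proof}
Change the variable to $t=F_x((-\infty,y])\in[0,1]$, keeping the names of all sets and functions. Put $U(t)=\int_0^th$. Then $U$ is continuous on $[0,1]$, and $U'$ has locally bounded variation in $(0,1)$.

Let $\G_z$ be the closure of $\T$ with the open censoring intervals removed. It consists of the two endpoints of $\T$ and the points resolved by $z$. For a function $G$ with the same regularity as $U$, let $G_z$ equal $G$ on $\G_z$ and be linear across each censoring interval. Define the measure
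\[
\cL G=\int 1_{\T^\circ}\,G_z''\,\mu_x(dz).
\]
Since $U_z'=h_z$, the hypothesis says that $\cL U=0$.

Call an endpoint of a censoring interval a \emph{cut} if it lies in $\T^\circ$. Let $\nu$ be the expected counting measure of the cuts under $\mu_x$; it is finite by (C1). Let $\alpha(t)$ be the probability that $t$ is interior to the exactly recorded region. By Fatou's lemma, $\alpha$ is lower semicontinuous. We have
\begin{equation} \label{eq:L}
\cL G=\alpha G''+\mathcal J_G,\qquad
\mathcal J_G(B)=\int\sum_{\text{cuts }t\in B}\{G_z'(t+)-G_z'(t-)\}\,\mu_x(dz).
\end{equation}

Let $\G$ be the set of points all of whose neighbourhoods meet $\G_z$ with positive probability. It is compact, it contains $\cE_x$, and it contains $\G_z$ for almost every $z$. Its extreme points $t_0<t_1$ are those of $\cE_x$. Subtract an affine function from $U$ so that $U(t_0)=U(t_1)=0$. It suffices to prove that $U=0$ on $\G$. Since we may replace $U$ by $-U$, suppose for a contradiction that $\max_\G U>0$.

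Let $V$ be a convex function on $[0,1]$ with $V''=\nu+dt$. Put $G=U+\epsilon V$, where $\epsilon>0$ is so small that $\bar G=\max_\G G$ exceeds both $G(t_0)$ and $G(t_1)$. Each $V_z$ is convex, so
\begin{equation} \label{eq:sub}
\cL G=\epsilon\,\cL V\ge\epsilon\alpha\,(\nu+dt)\ge0 .
\end{equation}

\emph{Case 1: the maximum is attained at some $t^*\in\cE_x$.} Then $t_0<t^*<t_1$, so $t^*$ is resolved with positive probability by (C2). For almost every $z$ with $t^*\in\T^\circ$, either $G_z$ is linear near $t^*$, or $G_z(t^*)=\bar G\ge G_z$. In both cases $G_z''(\{t^*\})\le0$. By \eqref{eq:sub}, these atoms vanish for almost every $z$, and $\cL V(\{t^*\})=0$.

If $\nu(\{t^*\})>0$, then $V$ has a corner at $t^*$. So does $V_z$ for every $z$ that resolves $t^*$, which contradicts $\cL V(\{t^*\})=0$. Hence $\nu(\{t^*\})=0$, and therefore $\alpha(t^*)>0$. It follows that $\alpha\ge\alpha_0>0$ near $t^*$, and that $\G$ contains a neighbourhood of $t^*$. Thus $G$ has a local maximum at $t^*$ with $G''(\{t^*\})=0$. Consequently $G'(t\pm)\to0$ as $t\to t^*$.

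Put $\zeta=\epsilon\alpha_0/2$. Choose $r>0$ such that $|G'|\le\zeta$ within distance $2r$ of $t^*$. Then choose an open interval $B$ around $t^*$, of radius at most $r$, on which $\alpha\ge\alpha_0$ and $\bar G-G\le\zeta r$. Let $t\in B$ and $t'\in\G$ with $t'>t$. The chord of $G$ from $t$ to $t'$ has slope at most $\zeta$. This follows from the bound on $G'$ if $t'-t\le r$, and from $G(t')\le\bar G$ otherwise. Likewise, a chord from a point of $\G$ on the left of $t$ has slope at least $-\zeta$.

Every jump in \eqref{eq:L} at a point of $B$ is therefore at most $2\zeta$. So $\mathcal J_G\le\epsilon\alpha_0\nu$ on $B$. Combining \eqref{eq:L} and \eqref{eq:sub} gives $G''\ge\epsilon\,dt$ on $B$. This is impossible at an interior maximum.

\emph{Case 2: $\max_{\cE_x}G<\bar G$.} Choose $\ell$ strictly between these two numbers. Put $\psi=(G-\ell)_+$ on $[t_0,t_1]$ and $\psi=0$ elsewhere. Then $\psi$ vanishes near $\cE_x$ and has compact support in $(0,1)$. The measure $G_z''$ is carried by $\G_z$, where $\psi=\psi_z$. Near an endpoint of $\T$, either $\psi_z$ is zero, or $G_z'$ is constant and $\psi_z$ tends to zero. Hence integration by parts gives
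\[
0\le\int\psi\,d(\cL G)=-\int\!\!\int_\T\psi_z'G_z'\,dt\,\mu_x(dz)\le-\int\!\!\int_\T(\psi_z')^2\,dt\,\mu_x(dz).
\]
The last inequality holds, for derivatives and for chord slopes alike, because $v\mapsto(v-\ell)_+$ is nondecreasing and $1$-Lipschitz. So $\psi_z=0$, and $G\le\ell$ on $\G_z$, for almost every $z$. By continuity and the definition of $\G$, we obtain $\bar G\le\ell$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
A real analytic function on a connected open set is identically zero if it vanishes on a set of positive measure. By Lemma \ref{lem:analytic}, the $s_0$-components of $m_h$ therefore vanish everywhere. Apply Lemma \ref{lem:radon} with $u_0=\infty$, and then Lemma \ref{lem:max}. Condition (C2) passes from $H$ to $\mu$ because the two measures are equivalent.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:local}}
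Take $h=q/f$ and $\mu(dz)=H(dz)/Q_x(\T)$. By (C3) and (M1), $h$ is admissible and $\mu$ is finite. On a censoring interval $\mathcal I$, we have $h_z=Q_x(\mathcal I)/F_x(\mathcal I)$. Taking expectations in \eqref{eq:score} therefore gives $m(\Psi;b,\tau)=m_h(b,\tau)$.

Given $z$, the likelihood ratio of the true law of $\mathcal D$ to its model law is $h_zF_x(\T)/Q_x(\T)$. So the model is correct at $\Psi$ exactly when $h_z$ is constant on $\T$ for almost every $z$. In Theorem \ref{thm:main}, the implication $1\Rightarrow2$ now follows from the definition of $\bar s$. The implication $2\Rightarrow3$ is trivial, and $3\Rightarrow1$ is Proposition \ref{prop}. For the GLMs, $s_0$ is the intercept score, which gives the last assertion.

For Theorem \ref{thm:local}, first assume statement 2. By Lemma \ref{lem:radon}, $\Omega_x=0$ below $u_0$. There is no censoring in this range, so there $\Omega_x(du)=\mu_x(T<u)\,dh(u)$. The first factor is positive for $u>T_x$. Hence $h$ is almost everywhere constant on $(T_x,u_0)$.

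Conversely, assume statement 1, and put $c(x)=0$ if $T_x\ge u_0$. The constants $c(x)$ are bounded because $h$ is bounded near $u_0$. Subtracting $c(x)$ from $h_z$ does not change $m_z$, and it leaves an integral over $y\ge u_0$ only. For $b$ in a compact subset of the stated set, $d(y,x^Tb)\ge c$ on this range. By (M1), \eqref{eq:hz} and \eqref{eq:sbar}, we conclude that $|m_h|\le Ce^{-c\tau}$.

\subsection{Proof of Theorem \ref{thm:test}}
\emph{Nonsingularity.} Fix any $\Psi$. For a vector $v=(v_\beta,v_\phi)$, the function $v^Ts$ is an affine combination of the functions $T_1,T_2$ in Lemma \ref{lem:analytic}. It is bounded in $y$ only if it is constant, which requires $v_\phi=0$ and $x^Tv_\beta=0$. It is also analytic in $y$, so it is constant everywhere if it is constant on an interval. The assumption on $E[xx^T1_A]$ therefore shows that $I$ is nonsingular.

Each column of $J$ has the form \eqref{eq:mh}, with $h$ a component of $s$ and $\mu=H/F_x(\T)$. So $J$ is analytic in $(b,\tau)$. By dominated convergence, $J\to I$ as $\tau\to0$. Hence $J$ is nonsingular for almost every $(b,\tau)$.

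For such a weight, suppose that $v^T\Sigma v=0$. Put $v_1=(J^{-1})^Tv$ and $v_2=I^{-1}v$. Then $v_1^T\cS_W=v_2^T\cS_1$ almost surely. For almost every contract in $A$, this gives
\[
W\,v_1^T(s-\bar s)=v_2^Ts+\text{constant}
\]
on an interval of $y$, and hence on all of $\R$. The left side is bounded. As above, $v_2=0$, so $\Sigma$ is nonsingular.

The conditional moments given $z$ that enter $\Sigma$ are continuous in $\Psi$ and locally bounded, uniformly in $z$. By the uniform law of large numbers, $\hat\Sigma\to\Sigma(\Psi)$ in probability whenever $\hat\Psi_1\to\Psi$ in probability.

\emph{Part 1.} Differentiating $E_\Psi[\cS_W(\Psi)]=0$ shows that the mean derivative of $\cS_W$ is $-J$. The standard expansion of a consistent root \citep[Theorem 5.41]{vaart}, used in Theorem 6 of \cite{fung}, gives
\begin{equation} \label{eq:lin}
\sqrt n(\hat\Psi_W-\hat\Psi_1)=\frac1{\sqrt n}\sum_{i=1}^n\big(J^{-1}\cS_{W,i}-I^{-1}\cS_{1,i}\big)+o_P(1).
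\end{equation}
The chi-squared limit follows.

\emph{Part 2.} Let $\Psi_1$ be the limit of the MLE. It does not depend on the weight. By Theorem \ref{thm:main}, $m(\Psi_1;b,\tau)\ne0$ for almost every $(b,\tau)$. Near $\Psi_1$, the score $\cS_W(\Psi)$ is uniformly bounded and continuous in $\Psi$. By the uniform law of large numbers, there is $r>0$ such that, with probability tending to one, its sample mean has no zero within distance $2r$ of $\Psi_1$. Then every root satisfies $|\hat\Psi_W-\hat\Psi_1|\ge r$ with probability tending to one. On that event, $Z_n\ge nr^2/\|\hat\Sigma\|$.

\emph{Part 3.} Let $\bar k=E_\Psi[k(Y,x)\mid z]$. The likelihood ratio of one observation is $(1+k_z/\sqrt n)/(1+\bar k/\sqrt n)$. The path is thus locally asymptotically normal, with bounded score $\dot\ell=k_z-\bar k$. By Le Cam's third lemma, \eqref{eq:lin} has a normal limit with covariance $\Sigma$ and mean
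\[
J^{-1}E_\Psi\big[\cS_W(\dot\ell-v^T\cS_1)\big],\qquad v=I^{-1}E_\Psi[\cS_1\dot\ell].
\]
The first expectation equals $m_h(b,\tau)$ for the admissible function $h=k-v^Ts$ and $\mu=H/F_x(\T)$. If it vanished on a set of positive measure, Proposition \ref{prop} would make $h_z$ constant. Since $\dot\ell$ and $\cS_1$ have mean zero given $z$, this would give $\dot\ell=v^T\cS_1$, which is excluded.

\subsection{Proof of Theorem \ref{thm:quant}}
Write $r=Y-x^Tb$, so that $\partial_yW=-\tau rW$. By \eqref{eq:nat},
\[
(Y-x^T\beta^*)/\phi^*=\lambda_WY-x^T\eta_W+\tau r.
\]
The weighted normal equations and the definition of $\phi^*$ therefore read
\begin{equation} \label{eq:normal}
E[xW(\lambda_WY-x^T\eta_W+\tau r)]=0,\qquad E[rW(\lambda_WY-x^T\eta_W+\tau r)]=E[W].
\end{equation}
The sensitivity is unchanged when $Y$ is replaced by $(Y-x^T\beta)/\sqrt\phi$ and the reference value by $(0,1)$. So assume $\beta=0$ and $\phi=1$. The intercept equation in \eqref{eq:normal} gives
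\begin{equation} \label{eq:WD}
E[WD_W]=E[YW-\partial_yW].
\end{equation}
Let $G$ be bounded, with a bounded continuous derivative. Replace $b_1$ by $b_1+a$ in \eqref{eq:WD}, and integrate against $\sqrt{\tau/2\pi}\,G(a)\,da$. This replaces $W$ by a Gaussian smoothing of $G$. Letting $\tau\to\infty$, we obtain
\begin{equation} \label{eq:stein}
\big|E[YG(Y-x^Tb)-G'(Y-x^Tb)]\big|\le\delta\,\|G\|_\infty\qquad\text{for every }b .
\end{equation}

\emph{Part 1.} We use the Gaussian interpolation familiar from Stein's method \citep{chen}. Let $g:\R\to[0,1]$ be continuous, and let $Z$ be standard normal. For $0\le\rho\le1$, put
\[
u_\rho(v)=E\,g\big(v+\sqrt{1-\rho^2}\,Z\big),\qquad B(\rho)=E\,u_\rho(\rho Y-x^Tb).
\]
The function $B$ is continuous, with $B(0)=E\,g(Y_0-x^Tb)$ and $B(1)=E\,g(Y-x^Tb)$. For $0<\rho<1$, we have $\partial_\rho u_\rho=-\rho u_\rho''$ and $|u_\rho'|\le\{2\pi(1-\rho^2)\}^{-1/2}$. Hence
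\[
B'(\rho)=E\big[Yu_\rho'(\rho Y-x^Tb)-\rho u_\rho''(\rho Y-x^Tb)\big].
\]
This is the expectation in \eqref{eq:stein} for $G(v)=u_\rho'(\rho v)$, with $b/\rho$ in place of $b$. Therefore
\[
|B(1)-B(0)|\le\frac{\delta}{\sqrt{2\pi}}\int_0^1\frac{d\rho}{\sqrt{1-\rho^2}}=\sqrt{\pi/8}\,\delta .
\]
Take the supremum over $g$.

\emph{Part 2.} Let $|g|\le1$, with $g'$ bounded and continuous. Apply \eqref{eq:stein} with $b=Rc$ and $G(v)=g(-v/R)$. As $R\to\infty$, we get $|E[Yg(x^Tc)]|\le\delta$. Take the supremum over $g$.

\emph{Part 3.} Let $x^{(1)},\ldots,x^{(N)}$ be the values of $x$. Choose $c$ so that the numbers $c^Tx^{(j)}$ are distinct. Given continuous, compactly supported functions $g_j:\R\to[0,1]$, put
\[
g(v)=\sum_jg_j(v+Rc^Tx^{(j)}).
\]
For large $R$, the summands have disjoint supports. On the event $x=x^{(j)}$, we have $g(Y-Rx^Tc)\to g_j(Y)$ as $R\to\infty$, and similarly for $Y_0$. Apply part 1 with $b=Rc$, let $R\to\infty$, and take the supremum over the $g_j$.

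\emph{Part 4.} For the inequality, we may assume that its right side is finite. Integration by parts in \eqref{eq:WD} gives $E[WD_W]=E[W\partial_y\log(q/f)]$. Take absolute values and integrate over $b_1$. For equality, use the construction of part 3 in \eqref{eq:stein}, with $g_j\in C_c^1(\R)$ and $|g_j|\le1$. It gives
\[
\sum_j\Pr(x=x^{(j)})\int g_j(y)\{yq(y\mid x^{(j)})+q'(y\mid x^{(j)})\}\,dy\le\delta .
\]
The supremum of the left side is $E|\partial_y\log(q/f)|$.

\subsection{Proof of Theorem \ref{thm:beta}}
Subtract $x^T\beta$ from $Y$, so that $\eta_W=0$ on an open box of hyperparameters. By the bounds in Lemma \ref{lem:analytic}, all weighted moments in \eqref{eq:normal} are analytic in $(b,\tau)$, and so is $\lambda_W$.

Differentiate the identity $E[W(\lambda_WY+\tau r)]=0$ in $b_1$. Since $\partial_{b_1}r=-1$ and $\partial_{b_1}W=\tau rW$, we obtain
\[
\tau E[rW(\lambda_WY+\tau r)]-\tau E[W]+E[WY]\,\partial_{b_1}\lambda_W=0 .
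\]
The first two terms cancel by \eqref{eq:normal}. Suppose that $E[WY]$ vanished on an interval of $b_1$ within the box. Then $\partial_{b_1}E[W]=\tau E[rW]$ would vanish there, and so for all $b_1$. This is impossible, because $E[W]$ is positive and tends to zero as $b_1\to\infty$. Hence $\lambda_W$ does not depend on $b_1$ within the box.

Fix the other hyperparameters, and call this value $\lambda>0$. By analyticity,
\[
E[xW(\lambda Y+\tau r)]=0\qquad\text{for all }b_1\in\R .
\]
Integrating over $b_1$ gives $E[xY]=0$. Next put $R=r+b_1$, which does not depend on $b_1$. Multiplying the first component by $b_1=R-r$ and integrating gives $\lambda E[YR]=1$. Since $E[xY]=0$, we have $E[YR]=E[Y^2]$.

Thus $\lambda_W=1/E[Y^2]$ throughout the box. After rescaling $Y$ so that $E[Y^2]=1$, the right side of \eqref{eq:WD} vanishes on the box, and hence everywhere. So $\delta=0$. By Theorem \ref{thm:quant}, $Y-x^Tb$ and $Y_0-x^Tb$ have the same law for every $b$. The characteristic functions of $(Y,x)$ and $(Y_0,x)$ then agree on a dense set, and therefore everywhere.

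\subsection{Proof of Theorem \ref{thm:blind}}
In a saturated design, the $P$ values of $x$ are linearly independent. The equations for $\beta$ thus force the intercept equation to hold within each class. Apply Theorem \ref{thm:main} to each class, with $P=1$. This proves part 1.

For part 2, let $\omega$ be a smooth probability density with compact support. Define
\[
k(y,x)=\int_{-\infty}^y\frac{\omega(u)}{\phi f(u;x,\Psi)}\,du,\qquad
q=f\cdot\Big[1+\epsilon p(x)\Big\{k-\int kf\,dy\Big\}\Big].
\]
The function $k$ is bounded. So, for small $\epsilon$, $q$ is a positive density, smooth in $y$, that satisfies (C3). Write $\mathcal Ag=(y-x^T\beta)g/\phi-g'$. If $g$ and $g'$ grow at most polynomially, integration by parts gives
\begin{equation} \label{eq:blind}
E[\mathcal Ag(Y)\mid x]=\frac{\epsilon p(x)}{\phi}\int g\,\omega\,dy .
\end{equation}
The choice $g=1$ gives the stated conditional mean.

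Now let $W$ be covariate-free, allowing $\tau=0$ for the MLE. Put $v=(1/\phi+\tau)^{-1}$ and $\theta=v(x^T\beta/\phi+\tau b_1)$. Note that $\theta$ is a linear function of $x$. Direct differentiation shows that
\[
\mathcal AW=\frac{W(y-\theta)}{v},\qquad
\mathcal A\{(y-\theta)W\}=W\Big\{\frac{(y-\theta)^2}{v}-1\Big\}.
\]
The integral $\int W\omega\,dy$ does not depend on $x$, and $\int(y-\theta)W\omega\,dy$ is linear in $x$. Since $E[xp(x)]=0$, Equation \eqref{eq:blind} yields
\[
E[xW(Y-\theta)]=0,\qquad E[W\{(Y-\theta)^2-v\}]=0 .
\]
Hence $x^T\beta^*=\theta$ and $\phi^*=v$. By \eqref{eq:nat}, $(\beta_W,\phi_W)=\Psi$. The sample SWLE is a smooth function of sample means of variables with finite variance, so it is $\sqrt n$-consistent for $\Psi$.

\end{appendices}
\end{document}
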